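\documentclass[doublecol]{epl2}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\di}{\mathrm d}
\newcommand{\imi}{\mathrm{i}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}[lem]{Proposition}
\newenvironment{prf}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\square$\par\medskip}

\title{A non-ergodic delocalised phase for the Anderson model on statistically homogeneous graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{A short-range model with a non-ergodic delocalised phase}
\institute{}

\pacs{72.15.Rn}{Localization effects (Anderson or weak localization)}
\pacs{71.30.+h}{Metal-insulator transitions and other electronic transitions}

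\abstract{We construct statistically homogeneous random graphs of bounded degree on which the nearest-neighbour Anderson model, with independent identically distributed on-site energies, has a delocalised non-ergodic phase in the thermodynamic limit. The graphs are hierarchical and their maximal degree is a large constant. One graph serves a whole class of bounded disorder distributions, including the box distributions with widths in any prescribed compact range. In an interval of energies we prove that the spectrum is purely singular continuous. At the branching vertices the imaginary part of the local resolvent lies between two powers of the broadening, both with exponents in $(0,1)$. On finite approximating graphs with $N$ branching vertices, the eigenvectors typically spread over between $N^{1-\varepsilon}$ and $N^{1-\kappa}$ of them, with $\kappa>0$. Up to small errors in the exponents, the cross-over found by Facoetti, Vivo and Biroli in the Rosenzweig-Porter model is repeated at infinitely many scales.}

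\begin{document}

\maketitle

An eigenstate is delocalised and non-ergodic when the number of sites it occupies diverges with the size of the system, while remaining a vanishing fraction of it. A phase made of such states was proposed for interacting systems~\cite{AGKL}, and later for the Anderson model on random regular graphs (RRG)~\cite{BRT,ACIK}. Other work on the RRG finds that ergodicity is restored at large sizes~\cite{TMS}. On the Bethe lattice of large degree with regular unbounded disorder, pure point spectrum has been proved to give way directly to absolutely continuous spectrum~\cite{AL}; see~\cite{LL} for the RRG.

The standard example in which the phase does exist is the generalised Rosenzweig-Porter (GRP) model~\cite{KKCA}. It is an $N\times N$ random diagonal matrix perturbed by Gaussian entries of variance $N^{-\gamma}$, with $1<\gamma<2$. Facoetti, Vivo and Biroli~\cite{FVB} showed how the local resolvent detects the phase: its typical imaginary part decreases in proportion to the broadening $\eta$, and then saturates at $N^{1-\gamma}$. They contrasted this with the scenario of Ref.~\cite{ACIK}, in which the local density of states stops being smooth below some scale. The GRP phase is now understood rigorously~\cite{vSW1,Benigni,CEH,FSS}. However, the model couples all pairs of sites, and the couplings have to be tuned with $N$.

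The question behind these works is whether the phase can occur with the usual ingredients of Anderson localisation. These are a fixed nearest-neighbour hopping, a statistically homogeneous graph of bounded degree, and independent identically distributed (i.i.d.) on-site energies. In infinite volume the counterpart of the phase is singular continuous spectrum~\cite{AK}, whose existence in models of Anderson type is under active discussion~\cite{AZ}.

The rigorous examples known to us give up one of the ingredients. In Ref.~\cite{KLS} the disorder decays in space. The antitrees of Ref.~\cite{Sadel} have unbounded degrees and decaying weights. The ultrametric operators of Ref.~\cite{vSW2}, which have continuous spectrum, have long-range hopping. The closest result is due to Aizenman and Warzel~\cite{AWcanopy}, who obtained singular continuous spectrum for i.i.d. disorder on a half-line decorated with ever deeper trees. That graph is not homogeneous. Seen from a typical vertex it is the canopy tree, on which they proved the spectrum to be pure point.

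Here we construct graphs on which the phase occurs with all the ingredients in place, for a range of energies and of disorder strengths. The proof iterates the correspondence of Ref.~\cite{FVB} over a hierarchy of scales. Extended eigenvectors at one scale force the local resolvent to saturate, and saturation produces extended eigenvectors at the next scale.

\section{The model}
Fix $\gamma\in(1,2)$ and large integers $b$ and $K$, and set
\begin{equation}
\Delta=\lfloor K^\gamma\rfloor,\qquad L_n=K^{b^n}\quad(n\ge0).
\end{equation}
The graph $\GG$ has one vertex of degree $\Delta$, called a \emph{hub}, for each integer. All other vertices have degree one or two. A $0$-block is a single hub. For $n\geq1$ the $n$-blocks are intervals of $L_n$ hubs which tile $\Z$. The tilings are nested and their offsets are uniformly random. The hubs are connected as follows.
\begin{enumerate}
\item Each hub has $K$ \emph{ports}. Independently, each port receives the label $n\ge0$ with probability $\epsilon_n=(2b)^{-n}/4$. Otherwise it is \emph{closed}, which has probability at least $1/2$.
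\item In every $(n+1)$-block the ports with label $n$ are paired uniformly at random, one being left over if their number is odd. If two paired ports lie in different $n$-blocks, their hubs are joined by a path with $b^n$ interior vertices, a \emph{link of level} $n$. Every other port with label $n$ carries a dangling path of $b^n$ vertices. A closed port carries one pendant vertex.
\item The hubs $x$ and $x+1$ are joined by a path with $b^m$ interior vertices, where $m$ is the level of the smallest block containing both. These paths form the \emph{backbone}.
\end{enumerate}
Each hub now has $K+2$ paths attached, which we call its \emph{arms}. We add $\Delta-K-2$ further pendant vertices, its \emph{leaves}. The pattern of links resembles hierarchical percolation~\cite{DG}.

The graph is connected, and its law is invariant under translations of $\Z$. The translations act ergodically, also after i.i.d. variables are attached to the vertices. Indeed, they act ergodically on the offsets. Given the offsets, events involving finitely many hubs and levels are independent at large distance.

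Let $\GG_n$ be the finite graph formed by the $n$-block containing $0$, with all its arms and leaves. Since $\sum_n\epsilon_nb^n$ and $\sum_m b^m/L_{m-1}$ converge, the mean number of vertices per hub is finite. The graph $\GG$ is therefore what a typical vertex of $\GG_n$ sees as $n\to\infty$, just as the Bethe lattice is for the RRG. In other words $\GG$ is unimodular~\cite{AldousLyons}, and this is what we mean by statistically homogeneous.

The Hamiltonian is the standard one,
\begin{equation}
(H\psi)(x)=\sum_{y\sim x}\psi(y)+a_x\psi(x),
\end{equation}
where the $a_x$ are i.i.d. on all vertices, with density $\rho$, and independent of the graph. For $W\ge2$ put $w=1/W$. Let $\mathcal D_W$ be the class of densities with mean zero, support in $[-W,W]$, total variation at most $W$, and $\rho\ge w$ on $[-w,w]$. It contains the uniform density on $[-\lambda,\lambda]$ for every $\lambda\in[1/W,W/2]$. We write $\cG(z)=(H-z)^{-1}$, and $\mu_x$ for the spectral measure at $x$.

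\section{The delocalised non-ergodic phase}
A vertex of large degree $\Delta$ binds a state of energy close to $\sqrt\Delta$, as is familiar for sparse random graphs~\cite{ADK}. We study the centre of the band formed by these states,
\begin{equation}
I=\{E:|E-\sqrt\Delta|<w/10\}.
\end{equation}

\begin{thm}\label{thm}
Let $\gamma\in(1,2)$, $W\ge2$ and $\varepsilon\in(0,1/2)$. There are integers $b,K$ and a number $\kappa\in(0,\varepsilon)$ such that the following holds for every $\rho\in\mathcal D_W$.

\emph{(a) Spectrum.} Almost surely, $I$ is contained in the spectrum of $H$, and the spectrum in $I$ is purely singular continuous. For every hub $x$ and $\mu_x$-almost every $E\in I$, the ratio $d(\eta)=\log\mu_x([E-\eta,E+\eta])/\log\eta$ satisfies
\begin{equation}
\Big|\liminf_{\eta\to0}d(\eta)-\frac1\gamma\Big|\le\varepsilon,\quad
\limsup_{\eta\to0}d(\eta)\le1-\kappa .
\end{equation}

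\emph{(b) Local resolvent.} Almost surely, for Lebesgue-almost every $E\in I$ and every hub $x$,
\begin{equation}\label{eq:powers}
\eta^{1-1/\gamma+\varepsilon}\le\im\cG_{xx}(E+\imi\eta)\le\eta^{\kappa}
\end{equation}
for all small $\eta$. Moreover, for all large $n$ and all $\eta\in[L_{n+1}^{-1+\varepsilon},L_n^{-1}]$,
\begin{equation}\label{eq:stairs}
L_n^{-\varepsilon}\le\frac{\im\cG_{xx}(E+\imi\eta)}{L_n\eta+L_n^{1-\gamma}}\le L_n^{\varepsilon}.
\end{equation}

\emph{(c) Eigenvectors.} Let $\psi_k$ be an orthonormal eigenbasis for the model on $\GG_n$, with eigenvalues $\lambda_k$, and let $N=L_n$. As $n\to\infty$ the weight
\begin{equation}\label{eq:weight}
\frac1N\,\Ex\sum_{k:\lambda_k\in I}\ \sum_{x\ \mathrm{hub}}|\psi_k(x)|^2
\end{equation}
stays bounded away from zero. The part of it coming from terms with $|\psi_k(x)|^2\notin[N^{-1+\kappa},N^{-1+\varepsilon}]$ tends to zero.
\end{thm}

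The mechanism is the following. Energies in $I$ lie outside the spectrum of any path, so a link of level $n$ is a tunnel barrier of amplitude $t\approx L_n^{-\gamma/2}$. An $n$-block has about $L_n$ such links. For $\gamma<2$ we have $L_nt\gg1$, and a state extended over the block has many resonant partners. For $\gamma>1$ its golden-rule width $t^2$ is much smaller than the level spacing $1/L_n$, so it mixes with a small fraction of the blocks only. Thus both cross-overs discussed in Ref.~\cite{FVB} appear in eq.~\eqref{eq:stairs}. The local density of states stops being smooth at $\eta\approx L_n^{-1}$, and it saturates at $\eta\approx L_n^{-\gamma}$.

For the proof we take
\begin{equation}
\delta=\frac{\min(\varepsilon,\gamma-1,2-\gamma)}{20},\quad b=\Big\lceil\frac{103}{\delta}\Big\rceil,\quad\kappa=\frac{\delta}{8b},
\end{equation}
and then $K$ sufficiently large. Positive constants $c,C$ may depend on $\gamma,W,\varepsilon$, but not on $K$, $n$, $\rho$ or the energy.

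\section{Reduction to the hubs}
Fix $E$ with $|E-\sqrt\Delta|\le w/8$. Let $H_0$ be the restriction of $H$ to the vertices that are not hubs, so that $\|H_0\|\le W+2$. Let $B$ be the block of $H$ which couples these vertices to the hubs. Eliminating them gives an operator on $\ell^2(\Z)$,
\begin{equation}
h=\mathrm{diag}(a_x)-E+B(E-H_0)^{-1}B^* .
\end{equation}
A path between two hubs contributes the hopping $t=1/\det(E-H_{\rm path})$. For a path with $b^n$ interior vertices and $K$ large,
\begin{equation}\label{eq:t}
L_n^{-\gamma-\delta}\le t^2\le L_n^{-\gamma+\delta}.
\end{equation}
We write $h_\Lambda$ for the restriction of $h$ to a set of hubs $\Lambda$. Applied to $\GG_n$, the same elimination gives the restriction of $h$ to the corresponding block.

Let $G=(h-\imi\eta)^{-1}$ and $z=E+\imi\eta$. The restriction of $\cG(z)$ to the hubs is $\tilde G=(h-\imi\eta(1+R))^{-1}$, where
\begin{equation}
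R=B(H_0-z)^{-1}(H_0-E)^{-1}B^* .
\end{equation}
We have $\re R\ge0$, and $\|R\|\le2$ because $\|B\|^2\le\Delta+K$. Both $G$ and $\tilde G$ have norm at most $1/\eta$. By the resolvent identity, $\|Ge_x\|$ and $\|\tilde Ge_x\|$ differ by a factor of at most $3$. Hence
\begin{equation}\label{eq:compare}
c\,\im G_{xx}\le\im\cG_{xx}(E+\imi\eta)\le C\im G_{xx},
\end{equation}
and likewise on $\GG_n$.

We next separate the diagonal of $h$ from the geometry. Each arm contributes $1/E+O(1/\Delta)$ to $v_x=h_{xx}$. So $v_x=y_x+d_x$, where $d_x=O(K/\Delta)$ depends only on the arms of $x$, and
\begin{equation}
y_x=a_x-E+\frac{K+2}{E}+\sum_{l\ \mathrm{leaf\ of}\ x}\frac1{E-a_l}.
\end{equation}
The $y_x$ are i.i.d. and independent of the arms. Expanding in $1/E$,
\begin{equation}
y_x-a_x=\frac\Delta E-E+\frac1{E^2}\sum_la_l+O(\Delta^{-1/2}).
\end{equation}
Since $\rho$ has mean zero, $|y_x-a_x|\le w/3$ with probability at least $1/2$. Given the graph and the energies on the arms, the density $f_x$ of $v_x$ is therefore at least $w/2$ on $[-w/2,w/2]$. It is bounded by $W$ and supported in $[-3W,3W]$. Also $|f_x''|\le C\Delta^2$, because the density of $1/(E-a_l)$ has total variation at most $C\Delta$ and there are at least two leaves.

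Fix a smooth probability density $\varphi$, supported in $[-w/4,w/4]$ and positive on $[-w/8,w/8]$. Fix $p\in(0,1/2]$ with $p\varphi\le w/2$. We generate $v_x$ as a function of $d_x$ and of i.i.d. variables $\omega_x$, as follows. With probability $p$ the hub is \emph{marked}, and then $v_x$ is drawn from $\varphi$, \emph{without reference to} $d_x$. Otherwise $v_x$ is drawn from $(f_x-p\varphi)/(1-p)$. This leaves the law of $h$ unchanged. Its purpose is that the arms of a marked hub can be rearranged without changing $v_x$.

Given the graph, the energies on the arms and the marks, the $v_x$ are independent, with continuous densities bounded by $C$. We use four standard facts about the resolvent of any $h_\Lambda$; see~\cite{AWbook} for the first two.

(F1) Averaged over $v_x$ alone, the spectral measure at $x$ has density at most $C$. In particular $\Ex\im G_{xx}\le C$. Also $\Pb(|G_{xx}|>s)\le C/s$ and $\Ex|G_{xy}|^{1/2}\le C$.

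(F2) The self-energy $\zeta_x=v_x-1/G_{xx}$ does not depend on $v_x$. We have $\im G_{xx}=\eta\|Ge_x\|^2$, and we put
\begin{equation}
\Gamma_x=\im\zeta_x=\im G_{xx}/|G_{xx}|^2 .
\end{equation}
The function $\eta\im G_{xx}$ is non-decreasing in $\eta$, while $\im G_{xx}/\eta$ and $\Gamma_x/\eta$ are non-increasing.

(F3) A self-adjoint perturbation of rank $r$ changes $G$ by at most $2r/\eta$ in trace norm.

(F4) Adding the same number $s$ to $N$ of the $v_x$ changes their joint law by at most $C\Delta|s|\sqrt N$ in total variation.

For (F4), note that a non-negative function obeys $f'^2\le2f\sup|f''|$. The square roots of our densities are thus $C\Delta$-Lipschitz, and squared Hellinger distances are subadditive under products. Facts (F1) and (F2) also apply to $H$, with $a_x$ in place of $v_x$.

\section{A recurrence relation for the resolvent of a block}
In this section and the next two, the offsets are fixed and all bounds are uniform in them. Let $\alpha$ be an $n$-block, $X$ the $(n+1)$-block containing it, and $L=L_n$. For every $n\ge0$ we have $|X|=L^b$, and $\alpha$ has $K|\alpha|\le L^{1+\delta}$ ports. Put
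\begin{equation}
\eta_n^-=L^{100}/|X|,\qquad\eta_n^+=L^{1-\gamma}/|\alpha| .
\end{equation}
From now on $G=(h_\Lambda-\imi\eta)^{-1}$, where $\Lambda$ is either $X$ or $\Z$. Block inversion gives
\begin{equation}\label{eq:schur}
G|_\alpha=(h_\alpha-\imi\eta-\Sigma)^{-1},\qquad\Sigma=TG'T^*,
\end{equation}
where $G'=(h_{\Lambda\setminus\alpha}-\imi\eta)^{-1}$ and $T$ contains the hoppings out of $\alpha$. A link $e$ of level $n$ leaving $\alpha$ has an inner end $x_e$, an outer end $J_e$ and an amplitude $t_e$.

The \emph{pool} is the set of ports in $X\setminus\alpha$ that are closed, or that have label $n$ and are paired with a port of $\alpha$. Give every port in advance an energy for its pendant vertex, to be used if it is closed. Index the energies along the links leaving $\alpha$ by their ports in $\alpha$. Let $\mathcal F$ contain the pool and all the randomness, except for which ports of the pool are paired with which ports of $\alpha$. All these choices have the same probability. So, given $\mathcal F$, the partners form a uniform sample without replacement from the pool.

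Let $G^0$ be the resolvent on $\Lambda\setminus\alpha$ obtained by treating the whole pool as closed. Both $G^0$ and $h_\alpha$ are $\mathcal F$-measurable.

\begin{lem}\label{lem:diag}
Let $\eta\ge\eta_n^-$. Outside an event of probability $C/L$, every port of $\alpha$ with label $n$ carries a link, and
\begin{equation}\label{eq:sigma}
\Big\|\Sigma-\sum_e\sigma_e\,|x_e\rangle\langle x_e|\Big\|\le L^{-15},\quad\sigma_e=t_e^2G'_{J_eJ_e}.
\end{equation}
Moreover $G'_{J_eJ_e}=G^0_{J_eJ_e}+O(L^{-33})$ whenever $J_e$ is marked.
\end{lem}

\begin{prf}
By Chebyshev's inequality we may assume that $X\setminus\alpha$ has at least $K|X|/4$ closed ports and at least $\epsilon_nK|X|/2$ ports with label $n$. The block $\alpha$ has at most $L^2$ ports. Outside probability $CL^4/(\epsilon_n|X|)$, all those with label $n$ are then paired outside $\alpha$, and the $J_e$ are distinct.

When the pool has at least $K|X|/4$ ports, (F2) gives for $e\ne f$
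\begin{equation}
\Ex\big[|G^0_{J_eJ_f}|^2\,\big|\,\mathcal F\big]\le\frac{C}{|X|^2\eta}\sum_{x\in X\setminus\alpha}\im G^0_{xx}.
\end{equation}
By (F1) the right side has mean at most $CL^{-100}$. We may thus assume that all these off-diagonal entries are at most $L^{-45}$. By (F1) we may also assume that $|G'_{xy}|\le L^{10}$ for all hubs $x,y$ coupled to $\alpha$.

The operators defining $G'$ and $G^0$ differ by a diagonal matrix $V$, bounded by $6W$ and supported on the unmarked $J_e$. For $x,y\in\{J_e\}$ the resolvent identity reads
\begin{equation}\label{eq:resid}
(1+V_xG^0_{xx})\,G'_{xy}=G^0_{xy}+O(L^{-33}).
\end{equation}
For marked $x=y$ this is the last claim. In general $|1+V_xG^0_{xx}|\ge cL^{-10}$. This is clear if $|V_xG^0_{xx}|\le1/2$, and otherwise it follows from~\eqref{eq:resid} with $y=x$. Hence $|G'_{xy}|\le CL^{-23}$ for $x\ne y$.

By~\eqref{eq:t}, the backbone paths and the links of higher level leaving $\alpha$ have amplitude at most $L^{-b/2}$. Summing over at most $CL^4$ pairs of paths proves~\eqref{eq:sigma}.
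\end{prf}

Because $\gamma>1$, the self-energy $\Sigma$ is a small perturbation of a typical block. Write $g(z)=(h_\alpha-z)^{-1}$ and $g=g(0)$, which exists almost surely and is real. Let $m_x=|g|_{xx}$, where $|g|$ is the absolute value of the matrix $g$. Put
\begin{equation}
\theta=L^{1-\gamma+5\delta}\le L^{-15\delta}.
\end{equation}

\begin{lem}\label{lem:small}
Let $i\in\alpha$ and $\eta\ge\eta_n^-$. Outside an event of probability $L^{-\delta/2}$, the conclusions of Lemma~\ref{lem:diag} hold,
\begin{equation}\label{eq:m}
m_i\le L^\delta,\qquad\sum_{x\in\alpha}m_x\le|\alpha|L^\delta,
\end{equation}
and for all $x,y\in\alpha$ and $|z|\le\eta_n^+$,
\begin{equation}\label{eq:pert}
\begin{split}
|G_{xy}-g_{xy}(\imi\eta)|&\le\theta\sqrt{m_xm_y},\\
|g_{xy}(z)-g_{xy}|&\le\theta\sqrt{m_xm_y}.
\end{split}
\end{equation}
\end{lem}

\begin{prf}
By (F1), outside probability $CL^{-2}$ the matrix $h_\alpha$ has no eigenvalue in $[-L^{-3},L^{-3}]$. The other eigenvalues contribute at most $C\log L$ to $\Ex m_x$. Markov's inequality gives~\eqref{eq:m} outside probability $CL^{-\delta}\log L$.

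Condition on the graph, the arms and $h_\alpha$. By (F1), $\min(|G'_{J_eJ_e}|,L^{10})$ has mean at most $C\log L$. Outside probability $CL^{-\delta}\log L$, therefore,
\begin{equation}
\sum_e|\sigma_e|m_{x_e}\le L^{-\gamma+2\delta}K\sum_{x\in\alpha}m_x\le L^{1-\gamma+4\delta}.
\end{equation}
With~\eqref{eq:sigma} this shows that $\||g|^{1/2}\Sigma|g|^{1/2}\|\le\theta/2$. Now $g(\imi\eta)=|g|^{1/2}M|g|^{1/2}$ with $\|M\|\le1$. Expanding~\eqref{eq:schur} in powers of $\Sigma$ gives the first bound in~\eqref{eq:pert}. The second follows in the same way from $|z|\,\|g\|\le L^{1-\gamma+\delta}$.
\end{prf}

\section{From eigenvectors to the local resolvent}
Call a port \emph{$n$-spare} if its hub is marked and it is closed or has a label $\ge n$. Let $\tau_n=\sum_{m<n}L_m^{-\delta}$, which is at most $w/32$ for $K$ large. A hub $i\in\alpha$ is \emph{$n$-good} if
\begin{itemize}
\item it is marked and $|v_i-1/g_{ii}|\le\tau_n$;
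\item at least $L^{1-\delta}$ of the $n$-spare ports of $\alpha$ belong to hubs $x$ with $|g_{xi}|\ge L^{-\delta}$.
\end{itemize}
The vector $ge_i$ is the eigenvector of $h_\alpha$ at energy zero which appears when $v_i$ is tuned to resonance. The first condition allows this tuning, and implies $|g_{ii}|\ge2$. The second says that the eigenvector is extended. Our induction hypothesis is the following.

\medskip\noindent(H$_n$) In every $n$-block, the average over ports of the probability that the port is closed and its hub is $n$-good is at least $p/4$.
\medskip

Every marked hub is $0$-good, so for $n=0$ this average is at least $p/2$.

Set $\Gamma_*=L^{1-\gamma-8\delta}\ge1/L$, and consider the event
\begin{equation}
\mathcal R_i=\{\Gamma_i\ge\Gamma_*,\ |\zeta_i|\le w/16\}.
\end{equation}
It does not depend on $v_i$. On this event, for marked $i$,
\begin{equation}\label{eq:res}
\Gamma_*\le\im G_{ii}\le\frac1{\Gamma_*},\qquad\int\varphi(v_i)\im G_{ii}\,\di v_i\ge c_1,
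\end{equation}
where $c_1=\frac\pi2\min_{|v|\le w/8}\varphi(v)$. Put $q=c_1p/16$. Our order parameter is a truncated density of states,
\begin{equation}
Q(\eta)=\frac1{K|X|}\sum_{x\in X\ \mathrm{marked}}n_x\min\big(\im G_{xx},\Gamma_*^{-1}\big),
\end{equation}
where $n_x$ is the number of closed ports of $x$. It is \emph{stable} for $\eta\ge\eta_n^-$: by (F3), changing $CL^2$ ports and $CL^2$ rows and columns of $h$ changes $Q$ by at most $CL^{-98}$.

\begin{lem}\label{lem:flux}
Let $i\in\alpha$ and $\eta\in[\eta_n^-,\eta_n^+]$. The probability that $i$ is $n$-good, $Q\ge q/4$ and $\mathcal R_i$ fails is at most $CL^{-\delta/2}$. For $\eta=\eta_n^+$ the condition on $Q$ can be dropped.
\end{lem}

\begin{prf}
Work on the event of Lemma~\ref{lem:small}, and let $i$ be $n$-good. Then $|G_{ii}-g_{ii}|\le2\theta L^\delta$, so that $|\zeta_i|\le w/16$ and $|G_{ii}|\le2L^\delta$. It suffices to show that
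\begin{equation}\label{eq:goal}
\im G_{ii}\ge cL^{1-\gamma-5\delta}.
\end{equation}

Let $S$ be the set of $n$-spare ports at hubs $x\in\alpha$ with $|g_{xi}|\ge L^{-\delta}$ and $m_x\le2L^{3\delta}$. By~\eqref{eq:m}, $|S|\ge L^{1-\delta}/2$. By~\eqref{eq:pert}, $|G_{xi}|\ge L^{-\delta}/2$ at these hubs. Taking the imaginary part of~\eqref{eq:schur} and using~\eqref{eq:sigma},
\begin{equation}\label{eq:flux}
\im G_{ii}\ge\eta\sum_{x\in\alpha}|G_{xi}|^2+\sum_e\im\sigma_e\,|G_{x_ei}|^2-L^{-12}.
\end{equation}
The ports of $S$ belong to at least $|\alpha|L^{-2\delta}/2$ hubs. For $\eta=\eta_n^+$ the first sum therefore gives~\eqref{eq:goal}.

For smaller $\eta$ we use the second sum, whose terms are non-negative. The law of $h_\alpha$ does not depend on the labels of the $n$-spare ports, since their hubs are marked. Given $h_\alpha$, the marks and the labels below $n$, each of these ports thus has label $n$ independently, with probability at least $\epsilon_n\ge4L^{-\delta}$. Outside probability $CL^{-\delta}$, the number $k$ of links of level $n$ starting in $S$ is at least $L^{1-2\delta}$.

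For these links let $Y_e=\min(\im G^0_{J_eJ_e},\Gamma_*^{-1})$ if $J_e$ is marked, and $Y_e=0$ otherwise. Given $\mathcal F$, the $Y_e$ are a sample without replacement from a population with values in $[0,\Gamma_*^{-1}]$. Its mean $\bar Y$ is $\mathcal F$-measurable, and by stability $Q\ge q/4$ implies $\bar Y\ge q/8$. The conditional variance of $\sum Y_e$ is at most $k\bar Y/\Gamma_*$. Since $\gamma<2$,
\begin{equation}
k\Gamma_*\ge L^{2-\gamma-10\delta}\ge L^{10\delta}.
\end{equation}
So on $\{\bar Y\ge q/8\}$ we have $\sum Y_e\ge kq/16$, outside probability $CL^{-10\delta}$. Lemma~\ref{lem:diag} and eqs.~\eqref{eq:t} and~\eqref{eq:flux} now give~\eqref{eq:goal}.
\end{prf}

The next step closes this estimate on itself. As in proofs of local laws~\cite{ESY}, we show that $Q$ avoids an interval and then lower $\eta$ gradually.

\begin{prp}\label{prp:plateau}
Assume \emph{(H$_n$)}. For every $i\in X$ and $\eta\in[\eta_n^-,\eta_n^+]$, the probability that $i$ is $n$-good and $\mathcal R_i$ fails is at most $L^{-\delta/3}$.
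\end{prp}

\begin{prf}
We first show that $Q$ is almost independent of the data of any $n$-block $\alpha\subset X$. These data are its labels, its internal pairings, its $\omega_x$ and the energies on its arms. They determine which of its hubs are $n$-good.

Construct the system without $\alpha$, independently of these data, by pairing only the ports outside $\alpha$. Then insert the ports of $\alpha$ with labels $\ge n$ into the pairings, one at a time. If a port is left over, pair the new port with it. If not, choose the left-over port uniformly among all the ports, and if it is an old one let the new port take its place. The pairing remains uniform, and each insertion affects at most two old ports. Arms of $\alpha$ take their energies from the data of $\alpha$, and other modified arms take fresh ones. By stability, $Q$ is within $CL^{-98}$ of its value in the system without $\alpha$.

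Let $F$ be a $C$-Lipschitz function with values in $[0,1]$, equal to $1$ on $[q/2,q]$ and to $0$ outside $[q/4,2q]$. Consider a port at a hub $i\in X$, and let $\chi$ be the indicator that the port is closed and $i$ is marked. By stability, $v_i$ may be frozen inside $F(Q)$ while we integrate over it in~\eqref{eq:res}. Next we apply Lemma~\ref{lem:flux}, and then the almost independence. Up to errors $CL^{-\delta/2}$,
\begin{equation}
\begin{split}
\Ex\big[\chi\min(&\im G_{ii},\Gamma_*^{-1})F(Q)\big]\ge c_1\Ex\big[\chi\mathbf 1_{\mathcal R_i}F(Q)\big]\\
&\ge c_1\Ex\big[\chi\mathbf 1_{i\ n\text{-good}}F(Q)\big]\\
&\ge c_1\Ex\big[\chi\mathbf 1_{i\ n\text{-good}}\big]\,\Ex F(Q).
\end{split}
\end{equation}
Averaging over the ports of $X$ and using (H$_n$),
\begin{equation}
\Ex[QF(Q)]\ge4q\,\Ex F(Q)-CL^{-\delta/2}.
\end{equation}
The left side is at most $2q\,\Ex F(Q)$. Therefore
\begin{equation}\label{eq:gap}
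\Pb\big(q/2\le Q(\eta)\le q\big)\le CL^{-\delta/2}.
\end{equation}
At $\eta=\eta_n^+$ we may take $F=1$ on all of $[0,q]$, which gives $\Pb(Q(\eta_n^+)\le q)\le CL^{-\delta/2}$.

Go from $\eta_n^+$ down to $\eta$ in at most $C\log L$ steps, each of ratio at most $2$. By (F2), $Q$ drops by at most a factor $2$ in each step. It cannot pass from above $q$ to below $q$ without visiting $[q/2,q]$. By~\eqref{eq:gap}, $\Pb(Q(\eta)\le q)\le CL^{-\delta/2}\log L$. Lemma~\ref{lem:flux} completes the proof.
\end{prf}

\section{From the local resolvent back to eigenvectors}
The broadening $\eta_n^-$ exceeds the level spacing of $X$ by a factor $L^{100}$, which is a small power of $|X|$. This is close enough to control the eigenvectors of $h_X$.

\begin{prp}\label{prp:step}
Assume \emph{(H$_n$)}. The average over $i\in X$ of the probability that $i$ has a closed port and is $n$-good, but not $(n+1)$-good, is at most $L^{-\delta/4}$.
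\end{prp}

\begin{prf}
Take $\Lambda=X$ and $\eta=\eta_n^-$. Write $\hat g(z)=(h_X-z)^{-1}$ and $\hat g=\hat g(0)$. The number $\hat\zeta_i=v_i-1/\hat g_{ii}$ and the vector $\xi_i=\hat ge_i/\hat g_{ii}$ do not depend on $v_i$.

\emph{The self-energy.} For real $s$ let $\mathcal E(s)$ be the event
\begin{equation}
|g_{ii}(s)|\ge2,\qquad|1/\hat g_{ii}(s)-1/g_{ii}(s)|>L^{-\delta}.
\end{equation}
Let $s$ be an independent centred Cauchy variable of width $\eta$. Outside probability $1/L$ we have $|s|\le L\eta$. By (F4), the probabilities of $\mathcal E(0)$ and $\mathcal E(s)$ differ by at most $C/L$.

The real rational function $-1/\hat g_{ii}(z)$ preserves the upper half-plane. It therefore maps $s$ to a Cauchy variable whose centre and width are the real and imaginary parts of $-1/G_{ii}$~\cite{Letac}. Outside probability $CL^{-\delta}$,
\begin{equation}
|1/\hat g_{ii}(s)-1/G_{ii}|\le L^\delta\,|\im(1/G_{ii})|.
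\end{equation}
If $|g_{ii}(s)|\ge2$, then~\eqref{eq:pert} puts $1/G_{ii}$ within $3\theta L^\delta$ of the real number $1/g_{ii}(s)$. Together these bounds exclude $\mathcal E(s)$, so $\Pb(\mathcal E(0))\le CL^{-\delta/2}$. Outside $\mathcal E(0)$, an $n$-good hub has $|\hat\zeta_i|\le\tau_{n+1}$.

\emph{The eigenvector.} Let $\psi=\xi_i/\|\xi_i\|$. On $\mathcal R_i$, (F2) gives
\begin{equation}\label{eq:smallentry}
|\psi(i)|^{-2}=\|\xi_i\|^2\ge\Gamma_*/\eta\ge|X|L^{-101}.
\end{equation}
We must exclude that $i$ merely lies in the tail of a state localised elsewhere. Let $U$ be the set of hubs of $X$ with an $(n+1)$-spare port, and put
\begin{equation}
\begin{split}
A(\psi)&=\{x\in U:|\psi(x)|^2\le L^{101}/|X|\},\\
M(\psi)&=\sum_{x\in A(\psi)}|\psi(x)|^2 .
\end{split}
\end{equation}
A marked hub $i$ with a closed port which satisfies~\eqref{eq:smallentry} belongs to $A(\psi)$.

Condition on the graph, the arms and the marks, and let $\pi_x$ be the density of $v_x$. Consider the hypersurface of those $v\in\mathbb R^X$ for which a simple eigenvalue $\lambda(v)$ of $h_X$ vanishes. Give it the measure $\di\nu=\prod_x\pi_x(v_x)\,\di S/|\nabla\lambda|$, where $\di S$ is the surface element. The normalised eigenvector satisfies $\partial\lambda/\partial v_i=|\psi(i)|^2$. The part of the hypersurface where $\psi(i)\neq0$ is the graph $v_i=\hat\zeta_i$, and there the eigenvector is $\xi_i/\|\xi_i\|$. Projecting along $v_i$ gives, for $\Phi\ge0$,
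\begin{equation}\label{eq:coarea}
\int|\psi(i)|^2\Phi(\psi)\,\di\nu=\Ex\big[\pi_i(\hat\zeta_i)\,\Phi(\xi_i/\|\xi_i\|)\big].
\end{equation}
Summing over $i$ with $\Phi=1$ shows that $\nu$ has mass at most $C|X|$.

Now let $\Phi$ be the indicator that $i\in A(\psi)$ and $M(\psi)<1/L$, and sum over $i$. The integrand on the left is at most $1/L$. On the right, $\pi_i=\varphi\ge c$ when $i\in U$ and $|\hat\zeta_i|\le w/8$. Hence
\begin{equation}
\frac1{|X|}\sum_{i\in X}\Pb\Big(|\hat\zeta_i|\le\frac w8,\ i\in A(\psi),\ M(\psi)<\frac1L\Big)\le\frac CL .
\end{equation}

It remains to consider $i\in A(\psi)$ with $|\hat\zeta_i|\le\tau_{n+1}$ and $M(\psi)\ge1/L$. Entries with $|\psi(x)|^2<1/(2L|X|)$ contribute at most $1/(2L)$ to $M(\psi)$. So $A(\psi)$ contains at least $|X|L^{-102}/2$ other hubs. For each of them
\begin{equation}
|\hat g_{xi}|^2=|\hat g_{ii}|^2\,\frac{|\psi(x)|^2}{|\psi(i)|^2}\ge\frac12L^{-102}.
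\end{equation}
Since $|X|^\delta\ge L^{103}$, the hub $i$ is $(n+1)$-good. Adding the exceptional probabilities, including that of Proposition~\ref{prp:plateau}, gives the claim.
\end{prf}

For $K$ large, $\sum_nL_n^{-\delta/4}\le p/4$. Starting from the value $p/2$ at $n=0$, Proposition~\ref{prp:step} proves (H$_n$) for all $n$. With random offsets, the hub $0$ is uniformly placed in each of its blocks. It is therefore $n$-good for all $n$ with probability at least $p/4$. By ergodicity, \emph{almost surely some hub is $n$-good for all $n$}.

\section{The thermodynamic limit}
We now prove Theorem~\ref{thm}. The estimates above hold for each $E$ with $|E-\sqrt\Delta|\le w/8$. We pass to $\cG$ by~\eqref{eq:compare}, and to almost every energy by Fubini's theorem. Let $I'=\{E:|E-\sqrt\Delta|\le w/9\}$. Note that $\eta_n^+=L_n^{-\gamma}$ for $n\ge1$, and that $\eta_n^-\le L_{n+1}^{-1+\delta}$.

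\medskip
\begin{prf}[Proof of (b)]
\emph{Upper bounds.} Since $g$ is real, Lemma~\ref{lem:small} gives, for every hub $x$ and $\eta\in[\eta_n^-,\eta_n^+]$,
\begin{equation}\label{eq:up}
\Pb\big(\im\cG_{xx}>CL_n^{1-\gamma+6\delta}\big)\le L_n^{-\delta/2}.
\end{equation}
Apply the Borel-Cantelli lemma to a dyadic grid of values of $\eta$. By (F2) the bound extends to the whole interval, and $\im\cG_{xx}$ grows at most linearly above $\eta_n^+$. This proves the upper bound in~\eqref{eq:stairs}.

For $\eta<\eta_n^+$, the function $\im\cG_{xx}(\,\cdot+\imi\eta_n^+)$ is a Poisson average of $\im\cG_{xx}(\,\cdot+\imi\eta)$. Since $\min(1,\cdot)$ is concave, Jensen's inequality and~\eqref{eq:up} give
\begin{equation}\label{eq:concave}
\Ex\int_{I'}\min\big(1,\im\cG_{xx}(E+\imi\eta)\big)\,\di E\le CL_n^{-\delta/2}
\end{equation}
for all $\eta\le\eta_n^+$. The same holds on $\GG_{n+1}$, by taking $\Lambda=X$. For $\eta\ge\eta_{n+1}^+$ the right side is at most $C\eta^{2\kappa}$. Markov's inequality, Borel-Cantelli and (F2) give the upper bound in~\eqref{eq:powers}.

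\emph{Lower bounds at one hub.} Let $i$ be a hub that is $n$-good for all $n$. We use Proposition~\ref{prp:plateau} with $\Lambda=\Z$, eq.~\eqref{eq:res} and Borel-Cantelli. For all large $n$,
\begin{equation}\label{eq:low1}
\im\cG_{ii}\ge cL_n^{1-\gamma-8\delta}\quad\text{for }\eta_n^-\le\eta\le\eta_n^+ .
\end{equation}
Starting from this bound at $\eta_{n-1}^-$, (F2) gives
\begin{equation}\label{eq:low2}
\im\cG_{ii}\ge\eta L_n^{1-\delta}\quad\text{for }\eta_n^+\le\eta\le\eta_{n-1}^- .
\end{equation}

\emph{Lower bounds at all hubs.} For two hubs $x,y$, write the $2\times2$ block of $\cG$ as $(\mathrm{diag}(a_x,a_y)-Z)^{-1}$. The matrix $Z(z)$ has positive imaginary part and does not depend on $a_x,a_y$. Since $\GG$ is connected, $Z_{yx}$ is not identically zero. By the Luzin-Privalov theorem its boundary values are non-zero almost everywhere. For almost every $E$, both $Z$ and the block of $\cG$ also have finite limits. We have
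\begin{equation}
\im\cG_{xx}=\frac{\langle u,(\im Z)u\rangle}{|\det(\mathrm{diag}(a_x,a_y)-Z)|^2},
\end{equation}
with $u=(a_y-Z_{yy},Z_{yx})$. This is at most a multiple of $\|\im Z\|$.

Conversely, project $u$ on the top eigenvector of $\im Z$. The result is an affine function of $a_y$, whose coefficients are not both small because $Z_{yx}$ has a non-zero limit. For any $r>0$ its modulus is below $\eta^r$ with conditional probability $O(\eta^r)$. Borel-Cantelli and (F2) show that $\im\cG_{xx}=\eta^{o(1)}\|\im Z\|$. The same is true of $\im\cG_{yy}$.

Thus~\eqref{eq:low1} and~\eqref{eq:low2} hold at every hub, up to a factor $\eta^{o(1)}$. This factor is $L_n^{o(1)}$ because $\eta\ge L_n^{-b}$. We obtain the lower bound in~\eqref{eq:stairs}, and also $\im\cG_{xx}\ge\eta^{1-1/\gamma+9\delta}$ for all small $\eta$.
\end{prf}

\begin{prf}[Proof of (a)]
Here $\Gamma_x=\im\cG_{xx}/|\cG_{xx}|^2$, which does not depend on $a_x$. The boundary value of $\cG_{xx}$ is finite and non-zero almost everywhere. By the preceding proof, for almost every $E\in I'$,
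\begin{equation}\label{eq:Gamma}
\begin{split}
\Gamma_x&\ge\eta^{1-1/\gamma+10\delta}\quad\text{for all small }\eta,\\
\Gamma_x&\le\eta^{1-1/\gamma-10\delta}\quad\text{for }\eta=\eta_n^+,\ n\text{ large}.
\end{split}
\end{equation}
The exceptional set does not depend on $a_x$. By (F1) it almost surely has zero $\mu_x$-measure, as in the argument of Simon and Wolff~\cite{SW}. Since
\begin{equation}
\mu_x([E-\eta,E+\eta])\le2\eta\im\cG_{xx}\le2\eta/\Gamma_x,
\end{equation}
we get $\liminf d(\eta)\ge1/\gamma-10\delta$. In particular $\mu_x$ has no atoms in $I$.

For the opposite bounds, cover $I$ by consecutive intervals $J$ of small length $\eta$. On $J$ we have $\im\cG_{xx}\ge\mu_x(J)/(2\eta)$. For every $u>0$, therefore,
\begin{equation}\label{eq:cover}
\sum_J\min(\mu_x(J),u\eta)\le2\int_{I'}\min(\im\cG_{xx},u)\,\di E .
\end{equation}
The left side bounds the $\mu_x$-measure of the set of $E\in I$ with $\mu_x([E-\eta,E+\eta])\le u\eta$.

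With $u=\eta^{-\kappa}$, the mean of the right side is at most $C\eta^\kappa$ by~\eqref{eq:concave}. Borel-Cantelli along dyadic $\eta$ gives $\limsup d(\eta)\le1-\kappa$. In particular $\mu_x$ is singular in $I$.

Now take $\eta=\eta_n^+$ and $u=\eta^{-1+1/\gamma+11\delta}$. The average of $\min(\im\cG_{xx},u)$ over $a_x$ is at most $C\min(1,\sqrt{u\Gamma_x})$. By~\eqref{eq:Gamma} and dominated convergence, the mean of~\eqref{eq:cover} tends to zero. So $\mu_x$-almost every $E\in I$ has $\mu_x([E-\eta,E+\eta])>u\eta$ for infinitely many $n$. This gives $\liminf d(\eta)\le1/\gamma+11\delta$.

On the orthogonal complement of the cyclic subspace of the hubs, $H$ acts as $H_0$, which has no spectrum in $I$. Hence the spectrum of $H$ in $I$ is purely singular continuous.

Finally, Proposition~\ref{prp:plateau} and~\eqref{eq:res} give $\Ex\im\cG_{00}(E+\imi\eta_n^+)\ge c$ throughout $I$, both on $\GG$ and on $\GG_{n+1}$. The mean spectral measure has a bounded density by (F1). For every interval $J\subset I$ it follows that
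\begin{equation}\label{eq:dos}
\Ex\mu_0(J)\ge c|J|-o(1)\qquad(n\to\infty).
\end{equation}
By ergodicity, the spectrum of $H$ almost surely meets every such interval.
\end{prf}

\begin{prf}[Proof of (c)]
Since $0$ is uniformly placed in its block, the average over hubs in~\eqref{eq:weight} may be replaced by the term $x=0$. The lower bound on the weight is then~\eqref{eq:d os}.

\emph{Large entries.} Take $\eta=\eta_{n-1}^-\le N^{-1+\delta}$. For almost every $E$, the proof of (b) gives $\im\cG_{00}\ge N^{-\delta}$ on $\GG$, with probability tending to one. By Lemma~\ref{lem:small} at level $n$, passing from $\Z$ to the $n$-block changes $G_{00}$ by at most $N^{-14\delta}$. On $\GG_n$ we therefore have $\im\cG_{00}\ge cN^{-\delta}$. Also $|\cG_{00}|\le N^{\delta/2}$ by (F1), again with probability tending to one.

The self-energy $\zeta(z)=a_0-1/\cG_{00}(z)$ on $\GG_n$ then obeys
\begin{equation}
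\zeta'(E)\ge\Gamma_0/\eta\ge cN^{1-3\delta}.
\end{equation}
An atom of $\mu_0$ at $\lambda$ has mass $1/\zeta'(\lambda)$, and $\zeta$ does not depend on $a_0$. By (F1), the terms with $|\psi_k(0)|^2>N^{-1+\varepsilon}$ contribute at most
\begin{equation}
C\int_I\Pb\big(\zeta'(E)<N^{1-\varepsilon}\big)\,\di E\longrightarrow0 .
\end{equation}

\emph{Small entries.} Cover $I$ by intervals $J$ of length $1/N$. By interlacing with $H_0$, the Hamiltonian on $\GG_n\setminus\{0\}$ has at most $N$ eigenvalues in $I'$. The intervals containing more than $N^\kappa$ of them have total length at most $N^{-\kappa}$, and they do not depend on $a_0$. By (F1) their mean $\mu_0$-measure is at most $CN^{-\kappa}$.

Any other $J$ contains at most $2N^\kappa$ of the $\lambda_k$. Its terms with $|\psi_k(0)|^2<N^{-1+\kappa}$ contribute at most $\min(\mu_0(J),2N^{2\kappa-1})$. By~\eqref{eq:cover}, and by~\eqref{eq:concave} on $\GG_n$, the mean of their sum is at most
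\begin{equation}
CN^{2\kappa}L_{n-1}^{-\delta/2}=CN^{-2\kappa},
\end{equation}
which tends to zero.
\end{prf}

\section{Conclusion}
Short-range hopping, statistical homogeneity and independent disorder do not exclude a delocalised non-ergodic phase. On the graphs constructed here the phase fills an interval of energies, and it survives any change of the disorder distribution within $\mathcal D_W$. The probe of Ref.~\cite{FVB} detects it directly in infinite volume, through eq.~\eqref{eq:stairs}.

Both usual routes to localisation remain available. At sufficiently strong disorder the spectrum on the same graph is pure point, as on any graph of bounded degree~\cite{AM}. If the construction is carried out with $\gamma>2$ and $K$ large, then $\sum_{y\ne x}|h_{xy}|^s$ is uniformly small for $2/\gamma<s<1$. The criterion of Ref.~\cite{AM}, together with eq.~\eqref{eq:compare} and Ref.~\cite{SW}, then gives pure point spectrum in $I$. The threshold $\gamma=2$ is thus the same as in the GRP model. We have not treated the analogue of its ergodic phase $\gamma<1$.

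The result is an existence theorem. Our graphs are amenable and not vertex-transitive, their maximal degree is very large, and the exponents are determined only to within $\varepsilon$. Nothing is claimed about $\Z^d$, the RRG or interacting systems. The construction uses tunnel barriers of unbounded length, which keep resonances abundant and level widths small at infinitely many scales. Whether a vertex-transitive graph can achieve the same is a question that our method does not settle.

\end{document}
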